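\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\GS}{\Gamma_{\mathrm S}}
\newcommand{\GM}{\Gamma_{\mathrm M}}
\newcommand{\eps}{\varepsilon}

\title{Memoryless Actors for Risk-Sensitive Reinforcement Learning:\\
Constant-Factor Dichotomies for Nonnegative Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Risk-sensitive actor-critics such as DSAC use an actor that sees only the current state, although optimizing the risk of the total cost requires memory. We ask for which risk measures this restriction loses at most a constant factor, uniformly over finite discounted MDPs with nonnegative costs. For stationary randomized policies we give a complete answer: a law-invariant coherent risk measure has such a guarantee if and only if it is within constant factors of the mean or of the worst case. For CVaR at level $\beta\to0$ the best factor is $(1+o(1))/(\beta\log(1/\beta))$, while ignoring risk gives $1/\beta$. Policies that also see the time obey a different dichotomy. Among utility-based (Orlicz) measures whose weight on rare events decays at a uniform polynomial rate, they have a constant-factor guarantee exactly when the measure is also within constant factors of a distortion measure. The risk-averse Wang transform has such a guarantee with a clock and none without. Cumulative probability weighting with exponent $0.71$ and mean-semideviation have none even with a clock.
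\end{abstract}

\section{Introduction}

Distributional reinforcement learning estimates the law of the return~\cite{c51}, and a critic that knows this law can score an action by any risk measure. This observation underlies a widely used family of risk-sensitive algorithms~\cite{iqn,dsac,codac}. The Distributional Soft Actor-Critic (DSAC) of Ma et al.~\cite{dsac} combines it with entropy regularization~\cite{sac} and offers four measures: conditional value at risk (CVaR), the Wang transform, cumulative probability weighting (CPW) and mean-semideviation (MSD). The choice matters in their experiments. On the harder navigation task, training with the Wang transform gives the best policy under every reported metric, including CVaR. For all four measures the actor is a stationary randomized policy $\pi(a\mid s)$.

One line of theory shows that this restriction is not free. Optimal policies for CVaR and other spectral measures track the time and the accumulated cost~\cite{bo,bg}. Acting greedily on the learned distribution need not be optimal~\cite{lim}, and there are examples in which every Markov policy is suboptimal~\cite{wlks}. Under discounting, even exponential utility can require a policy that depends on time~\cite{jaquette}.

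A second line identifies the criteria for which memory is unnecessary. Entropic risk is essentially the only law-invariant time-consistent risk measure~\cite{ks}, and the only criterion that distributional dynamic programming optimizes exactly~\cite{mgv}. It yields optimal Markov policies for entropic value at risk~\cite{hpg} and serves as a proxy for other objectives~\cite{mbgv}. Iancu et al.~\cite{ips} compare static and nested risk measures of nonnegative costs up to multiplicative factors on a given scenario tree.

By the standard of exact optimality, the four measures of DSAC all fall outside the tractable class, and nothing distinguishes a small loss from an arbitrarily large one. So we ask: \emph{for which risk measures is an actor without memory always within a constant factor of the best history-dependent policy?} We adopt the multiplicative viewpoint of~\cite{ips}, but we compare classes of policies and require one constant for all MDPs. We are not aware of a published characterization of this kind.

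\subsection{Our Contributions}

All results concern finite MDPs with nonnegative costs and hold for every fixed discount factor in $(0,1)$.

First, we study actors that see the state and the time. We assume that the risk measure is \emph{moderate}, meaning that its weight on rare events decays at a uniform polynomial rate. A constant factor is attainable whenever the measure is equivalent, up to constants, both to a utility-based measure and to a distortion measure (Theorem~\ref{thm:suff}). It is attained by acting greedily for an explicit softened utility. For moderate utility-based measures this condition is also necessary (Corollary~\ref{cor:iff}). The lower bounds rest on a trap that one bit of memory escapes cheaply, and that neither a clock nor randomization can escape cheaply.

Second, we settle the question for stationary randomized actors. A law-invariant coherent risk measure admits a constant factor if and only if it is equivalent to the mean or to the worst case (Theorem~\ref{thm:stat}). If its largest ratio to the mean is $B<\infty$, the risk-neutral policy achieves factor $B$, and stationary policies cannot guarantee less than $B/(1+\log B)$. This bound is asymptotically exact for CVaR (Theorem~\ref{thm:sharp}).

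Third, we classify the four measures of DSAC (Table~\ref{tab}). The Wang transform is the only one that is not equivalent to the mean and still has a constant-factor guarantee, and it needs the clock. Our lower bounds concern the policy class, so no choice of critic, temperature or training method avoids them.

\section{Background}

We consider an MDP with finite state and action sets $\mathcal S,\mathcal A$, initial state $s_0$, discount factor $\gamma\in(0,1)$ and costs $c(s,a)=-R(s,a)\ge0$. Write $c_t=c(s_t,a_t)$, and let
\[
C^\pi=\sum_{t\ge0}\gamma^tc_t
\]
be the total cost of a policy $\pi$. It is at most $C_{\max}=\max_{s,a}c(s,a)/(1-\gamma)$. Logarithms are natural.

\subsection{Risk Measures}

Risk measures act on bounded random variables $X\ge0$. Let $S_X(x)=\P(X>x)$. For a nondecreasing function $h$ on $[0,1]$ with $h(0)=0$, put
\[
\rho_h(X)=\int_0^\infty h(S_X(x))\,dx .
\]
When $h(1)=1$ this is a \emph{distortion measure}~\cite{yaari,wang}, and $-\rho_h(C)$ is the distorted expectation of the return $-C$ used in~\cite{dsac}. By a \emph{risk measure} we mean a functional
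\begin{equation}\label{eq:rep}
\rho=\sup_{h\in\mathcal G}\rho_h,\qquad\text{every $h\in\mathcal G$ concave},\qquad \sup_{h\in\mathcal G}h(1)=1 .
\end{equation}
Every law-invariant coherent risk measure on an atomless probability space has this form~\cite{kusuoka,jst}. So does every \emph{utility-based measure}, or Orlicz norm~\cite[Chapters 2 and 4]{bs},
\[
\|X\|_f=\inf\{\lambda>0:\E f(X/\lambda)\le1\},
\]
where $f$ is convex and strictly increasing with $f(0)=0$. The normalization $f(1)=1$ required by~\eqref{eq:rep} only rescales $\|\cdot\|_f$.

Two functionals, or two functions, are \emph{equivalent} if their ratio lies between two positive constants. We write this as $\asymp$. The \emph{tail weight} of $\rho$ is $g(u)=\rho(\one_E)$, where $\P(E)=u$, and we set $B=\sup_{u>0}g(u)/u$. We use three properties.
\begin{itemize}
\item $\rho$ is \emph{moderate} if there are $K_0$ and $\theta_1>0$ such that
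\begin{equation}\label{eq:mod}
g(uv)\le K_0v^{\theta_1}g(u)\qquad\text{for all }u,v\in(0,1].
\end{equation}
\item $\rho$ is \emph{power-like} if, in addition, $g(uv)\ge v^{\theta_2}g(u)/K_0$ for all $u,v\in(0,1]$, for some $\theta_2<1$ and a possibly larger $K_0$.
\item $\rho$ is \emph{mixture-quasiconcave}~\cite{dkw} if the risk of a finite mixture of laws is at least the smallest of their risks. Concave distortion measures and utility-based measures have this property.
\end{itemize}

\subsection{The Price of a Policy Class}

Let $\Pi_{\mathrm S}\subset\Pi_{\mathrm M}\subset\Pi_{\mathrm H}$ be the stationary policies $\pi(a\mid s)$, the Markov policies $\pi_t(a\mid s)$ and the history-dependent policies. All of them may randomize. The \emph{stationary price} $\GS(\rho)\in[1,\infty]$ is the smallest $K$ such that
\[
\inf_{\pi\in\Pi_{\mathrm S}}\rho(C^\pi)\le K\inf_{\sigma\in\Pi_{\mathrm H}}\rho(C^\sigma)
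\]
in every finite MDP with discount $\gamma$ and nonnegative costs. The \emph{Markov price} $\GM(\rho)\le\GS(\rho)$ is defined in the same way with $\Pi_{\mathrm M}$. Whether a price is finite depends only on the equivalence class of $\rho$.

\section{Actors with a Clock}

In this section we first give a greedy rule with a constant-factor guarantee. We then construct MDPs on which all Markov policies fail.

\subsection{Greedy Policies for a Softened Utility}

Let $g$ be a concave distortion function satisfying~\eqref{eq:mod}, and put $M=K_0/\theta_1$. Define $\varphi:[0,\infty)\to[1,\infty)$ by
\begin{equation}\label{eq:phi}
\varphi(0)=1,\qquad\varphi'=\varphi\,g(1/\varphi),\qquad\text{that is,}\qquad
\varphi^{-1}(1/u)=\int_u^1\frac{dv}{v\,g(v)} .
\end{equation}
For a scale $\lambda>0$ and a Markov policy $\pi$, score an action by
\[
J_t(s,a)=\E_\pi\Big[\varphi\Big(\lambda^{-1}\sum_{k\ge t}\gamma^kc_k\Big)\,\Big|\,s_t=s,\ a_t=a\Big].
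\]
This score depends only on the time and the law of the future cost. We call $\pi$ \emph{greedy with slack $\eps$} if there are $\eps_t\ge0$ with $\sum_t\eps_t\le\eps$ such that
\[
\sum_a\pi_t(a\mid s)J_t(s,a)\le\min_aJ_t(s,a)+\eps_t\qquad\text{for all }t,s.
\]

Deterministic policies of this kind exist for every $\eps>0$. Act arbitrarily from a large time $T$ on, where $\eps_t=\varphi(\gamma^tC_{\max}/\lambda)-1$ suffices, and use backward induction before $T$. The slack also covers entropy regularization. Suppose that $\pi_t(\cdot\mid s)$ minimizes
\[
\sum_a\pi(a)\big[J_t(s,a)+\alpha\gamma^t(\log\pi(a)-H_t(s,a))\big],
\]
where $H_t\in[0,\gamma\log|\mathcal A|/(1-\gamma)]$ is the expected future entropy, as in~\cite{dsac}. Comparison with a point mass shows that the slack is at most $\alpha\log|\mathcal A|/(1-\gamma)^2$.

\begin{lemma}[Greedy Guarantee]\label{lem:greedy}
Let $g$ be a concave distortion function satisfying~\eqref{eq:mod}, and let $\lambda>2M\inf_{\sigma\in\Pi_{\mathrm H}}\rho_g(C^\sigma)$. Every Markov policy $\pi$ that is greedy with slack $\eps$ satisfies $\E\varphi(C^\pi/\lambda)\le2(1+\eps)$.
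\end{lemma}

The proof uses the fact that $\varphi''/\varphi'$ decreases, which is the analogue for costs of Pratt's decreasing absolute risk aversion~\cite{pratt}. The lemma measures the competitor by a distortion and the greedy policy by an expected utility. A constant factor follows when the two scales agree.

\begin{theorem}[Sufficiency]\label{thm:suff}
If a moderate risk measure $\rho$ is equivalent both to a distortion measure and to a utility-based measure, then $\GM(\rho)<\infty$, with a bound independent of $\gamma$.
\end{theorem}

\subsection{What a Clock Cannot Do}

We describe hard instances as \emph{acyclic models}: finite MDPs with undiscounted costs in which no state can be revisited before termination. To turn one into a discounted MDP, number its states $0,1,2,\dots$ in topological order. Insert cost-free waiting states so that state $t$ is reachable only at time $t$, and multiply the costs of state $t$ by $\gamma^{-t}$. Total costs are unchanged, and Markov policies become policies that depend only on the state of the acyclic model.

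Consider an attempt that costs $1$ and succeeds with a small probability $\xi$. With memory one can try once and move on. The next lemma builds a model in which a Markov policy that tries at all is, with constant probability, committed to a cost of order $1/\xi$.

\begin{lemma}[Trap]\label{lem:trap}
For all $\xi\in(0,1]$ and $\eps>0$ there is an acyclic model with two exits, \emph{cleared} and \emph{passed}, such that:
\begin{enumerate}
\item[(i)] a policy with one bit of memory pays at most $2$ and is cleared with probability at least $\xi/2$;
\item[(ii)] every Markov policy satisfies $\P(\text{cleared})\le2\,\P\big(\text{cost}\ge1/(2\xi)\big)+\eps$.
\end{enumerate}
\end{lemma}

We place traps in series in front of a final payment. A policy with memory makes one attempt in each, whereas a Markov policy has to choose where to commit.

\begin{lemma}[Chain]\label{lem:chain}
Let $1\ge m_1\ge\dots\ge m_n>0$, $y_1,\dots,y_n>0$ and $\xi_1,\dots,\xi_n\in(0,1]$. Put $\omega=\sum_j\xi_j$. There is an acyclic model such that:
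\begin{enumerate}
\item[(i)] some history-dependent policy has cost at most $4\sum_j\xi_jy_j\one\{U\le m_j\}+y_n\one_E$, where $U$ is uniform on $[0,1]$ and $\P(E)\le m_ne^{-\omega/2}$;
\item[(ii)] for every Markov policy $\pi$ there is a probability vector $w$ such that
\[
S_{C^\pi}(x)\ge\tfrac14\sum_jw_jm_j\one\{y_j>x\}\qquad\text{for all }x\ge0.
\]
\end{enumerate}
\end{lemma}

\begin{theorem}[Necessity]\label{thm:nec}
Let $\rho$ be a moderate, mixture-quasiconcave risk measure with tail weight $g$. If $\GM(\rho)<\infty$, then (a) $\rho\asymp\rho_g$, and (b) $\rho$ is not power-like.
\end{theorem}

Theorems~\ref{thm:suff} and~\ref{thm:nec}(a) together give a characterization.

\begin{corollary}\label{cor:iff}
A moderate utility-based measure has a finite Markov price if and only if it is equivalent to a distortion measure.
\end{corollary}

Within this class, then, memory is dispensable up to a constant exactly where expected utility and Yaari's dual theory~\cite{yaari} agree up to constants. The coincidence of the corresponding function spaces was studied by Lorentz~\cite{lorentz}. The proofs for this section and the next two are in Appendix~\ref{app}.

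\section{Stationary Actors}

A stationary actor cannot tell how heavily its present decision is discounted. A random arrival time therefore multiplies the future cost by a random factor that the actor does not observe. This forces an algebraic property on the risk measure.

\begin{lemma}[Multiplicativity]\label{lem:mult}
If a risk measure $\rho$ has $\GS(\rho)<\infty$, then $\rho(DY)\asymp\rho(D)\rho(Y)$ over all independent, finitely valued $D,Y\ge0$.
\end{lemma}

Exactly multiplicative symmetric norms are $L^p$ norms~\cite{an}, and the tensor-power argument behind that fact tolerates constants. Theorem~\ref{thm:nec} then excludes $1<p<\infty$.

\begin{theorem}[Stationary Dichotomy]\label{thm:stat}
A risk measure $\rho$ has $\GS(\rho)<\infty$ if and only if it is equivalent to the mean or to the essential supremum.
\end{theorem}

So stationary policies have a constant-factor guarantee only when risk-neutral or worst-case planning already has one. The next theorem bounds how much they can improve on risk-neutral planning.

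\begin{theorem}[Sharp Stationary Price]\label{thm:sharp}
Every risk measure with $B<\infty$ satisfies
\[
\frac{B}{1+\log B}\le\GS(\rho)\le B .
\]
For $\CVaR_\beta$, where $g(u)=\min\{u/\beta,1\}$ and $B=1/\beta$,
\[
\GS(\CVaR_\beta)=\frac{1+o(1)}{\beta\log(1/\beta)}\qquad\text{as }\beta\to0,
\]
uniformly in $\gamma$. Deterministic policies attain both upper bounds.
\end{theorem}

\section{Examples}

\subsection{Toy Example}

One decision state already shows what the clock is worth. There the agent either pays $1$, or gambles and pays $\beta^{-1/2}$ with probability $\beta$. It arrives early with probability $\beta$, and we measure costs in the units of that time. Otherwise it arrives after a delay that discounts costs by $\sqrt\beta$, which we take to be a power of $\gamma$.

Gambling when early and paying when late gives $\CVaR_\beta\le2\sqrt\beta$. Now let a stationary policy pay with probability $q$. The event that it pays early or loses the gamble has probability $\beta$. The expected cost on this event is at least $q\beta+(1-q)\beta$. Hence its $\CVaR_\beta$ is at least $1$, for every $q$.

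\subsection{Common Risk Measures}

Besides CVaR~\cite{ru}, DSAC uses the following measures, written here for costs.
\begin{itemize}
\item \textbf{Wang}~\cite{wang} is the distortion $g(u)=\Phi(\Phi^{-1}(u)+\beta)$, where $\Phi$ is the standard normal distribution function. We take the risk-averse case $\beta>0$.
\item \textbf{CPW}~\cite{tk} is the distortion $u^\beta/(u^\beta+(1-u)^\beta)^{1/\beta}$ with $\beta=0.71$.
\item \textbf{MSD} is $\E X+\beta\|(X-\E X)_+\|_2$ with $\beta>0$.
\end{itemize}

\begin{proposition}\label{prop}
These measures have the prices shown in Table~\ref{tab}.
\end{proposition}

\begin{table}[ht]
\centering
\caption{Worst-case ratio to the best history-dependent policy, over finite discounted MDPs with nonnegative costs.}
\label{tab}
\begin{tabular}{lccc}
\toprule
Measure & Largest ratio to the mean & Stationary price & Markov price\\
\midrule
CVaR, $\beta\to0$ & $1/\beta$ & $(1+o(1))/(\beta\log(1/\beta))$ & finite\\
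Wang & $\infty$ & $\infty$ & finite\\
CPW & $\infty$ & $\infty$ & $\infty$\\
MSD & $\infty$ & $\infty$ & $\infty$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions, Discussion and Future Works}

Which risk measures an actor can optimize depends on what it observes. For nonnegative costs, the state alone gives a constant factor only near the mean and the worst case. Adding the time brings in the Wang transform, through a greedy rule that is compatible with entropy regularization. CPW and MSD need memory.

These are worst-case statements about policy classes. The instances behind Theorem~\ref{thm:nec} are very large and their costs span many scales, so we do not claim that they explain the experiments in~\cite{dsac}. Lemma~\ref{lem:greedy} assumes a suitable scale $\lambda$ and does not address learning from samples.

The Markov classification is complete only for moderate utility-based measures. It remains open for moderate distortions that are neither power-like nor equivalent to a utility-based measure. It is also open in general for measures that are not moderate or not mixture-quasiconcave. Another question is how fast the infinite prices grow with the size of the MDP.

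\appendix
\section{Proofs}\label{app}

We first collect elementary properties of a risk measure $\rho$ with tail weight $g$. Each $\rho_h$ in~\eqref{eq:rep} is monotone, positively homogeneous and subadditive, and therefore so is $\rho$. Moreover,
\begin{align}
&\E X\le\rho(X)\le\rho_g(X)\le\min\{B\,\E X,\|X\|_\infty\},\tag{P1}\\
&S_X\ge vS_Y\text{ with }v\in[0,1]\ \Longrightarrow\ \rho(X)\ge v\rho(Y),\tag{P2}\\
&g\le\hat g\le2g,\text{ where $\hat g$ is the least concave majorant of }g.\tag{P3}
\end{align}
P1 and P2 follow from $h\le g$ and $h(vu)\ge vh(u)$ for $h\in\mathcal G$. For P3, note that $g$ is nondecreasing and $g(u)/u$ is nonincreasing, so $v\mapsto g(u)(1+v/u)$ is an affine majorant of $g$. By uniform approximation, equivalences between our functionals need only be checked on finitely valued variables.

If no decision state can be visited twice, all actions can be drawn in advance. A randomized policy that depends only on the state is then a mixture of deterministic ones. We write $\mathcal F_t$ for the history up to and including $s_t$.

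\subsection{Lemma~\ref{lem:greedy}}

\begin{proof}
Rescale the costs so that $\lambda=1$, and fix $\sigma\in\Pi_{\mathrm H}$ with $M\rho_g(C^\sigma)\le1/2$.

The function $\psi(y)=yg(1/y)$ is concave and nondecreasing on $[1,\infty)$, and $\varphi'=\psi(\varphi)$. Hence $\varphi$ is convex. Also $\log\varphi'$ is concave, because its derivative $\psi'(\varphi)$ is nonincreasing. For $c\ge0$ put $F_c(y)=\varphi(c+\varphi^{-1}(y))$. At $y=\varphi(x)$ its derivative is $\varphi'(c+x)/\varphi'(x)$, which is nonincreasing in $x$. So $F_c$ is increasing and concave.

Let $J_t(s)=\sum_a\pi_t(a\mid s)J_t(s,a)$. Since $\pi$ is Markov, Jensen's inequality given the next state $s'$ shows that, for every action $a$,
\begin{equation}\label{eq:nest}
J_t(s)\le\eps_t+J_t(s,a)\le\eps_t+\E\big[F_{\gamma^tc(s,a)}(J_{t+1}(s'))\mid s,a\big].
\end{equation}
Fix $T$. Along the trajectory of $\sigma$, define backwards
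\[
y_T=\varphi(\gamma^TC_{\max}),\qquad \hat y_t=F_{\gamma^tc_t}(y_{t+1}),\qquad y_t=\eps_t+\E_\sigma[\hat y_t\mid\mathcal F_t].
\]
By~\eqref{eq:nest} and induction, $J_t(s_t)\le y_t$. In particular $\E\varphi(C^\pi)\le y_0$.

Since $y_{t+1}\le\hat y_t$, the sequence $y_0,\hat y_0,y_1,\hat y_1,\dots,y_T$ is a nonnegative supermartingale. So $Y=\max_t\hat y_t$ satisfies $\P(Y>y_0/u)\le u$. Using $y_0\ge1$ and~\eqref{eq:mod}, every event $E$ satisfies
\[
\E[\psi(Y)\one_E]\le\int_0^{\P(E)}\psi(y_0/u)\,du\le y_0\int_0^{\P(E)}\frac{g(u)}u\,du\le y_0Mg(\P(E)).
\]
Taking $E=\{C^\sigma>x\}$ and integrating over $x$ gives $\E[C^\sigma\psi(Y)]\le y_0M\rho_g(C^\sigma)\le y_0/2$.

Convexity of $\varphi$ gives $\hat y_t-y_{t+1}\le\gamma^tc_t\psi(\hat y_t)$. Summing expectations,
\[
y_0\le y_T+\eps+\E[C^\sigma\psi(Y)]\le y_T+\eps+y_0/2 .
\]
Thus $\E\varphi(C^\pi)\le2(y_T+\eps)$, and $y_T\to1$ as $T\to\infty$.
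\end{proof}

\subsection{Theorem~\ref{thm:suff}}

\begin{proof}
Let $\rho\asymp\rho_h\asymp\|\cdot\|_f$. Evaluating on indicators gives $g(u)\asymp h(u)\asymp1/f^{-1}(1/u)$. By P3 we may replace $g$ with $\hat g$. Then $g$ is a concave distortion function satisfying~\eqref{eq:mod}, and $\rho\asymp\rho_g$.

For $v\ge u$, inequality~\eqref{eq:mod} gives $1/g(v)\le K_0(u/v)^{\theta_1}/g(u)$. By~\eqref{eq:phi}, for some constant $K$,
\[
\varphi^{-1}(1/u)\le M/g(u)\le Kf^{-1}(1/u).
\]
Hence $f(x/K)\le\varphi(x)$ for all $x\ge0$. Take $\lambda$ as in Lemma~\ref{lem:greedy} and a policy $\pi$ that is greedy with slack $1$. Then $\E f(C^\pi/(K\lambda))\le4$, so $\|C^\pi\|_f\le4K\lambda$ by convexity. Let $\lambda$ decrease to $2M\inf_\sigma\rho_g(C^\sigma)$.
\end{proof}

\subsection{Lemma~\ref{lem:trap}}

\begin{proof}
Let $K=\lceil4/\xi\rceil$, and choose an integer $m\ge2(K+1)^K/\eps$. The model consists of nested units of levels $0,\dots,m$.

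A unit of level $m$ is an \emph{attempt}. It costs $1$. With probability $\xi$ it leaves the whole model through the exit ``cleared'', and otherwise it returns to its caller.

A unit of level $i<m$ is a row of $2m$ positions, entered at a uniformly random position. At every position the action \emph{leave} returns to the caller at no cost. Every position but the last also has the action \emph{call}. It costs $1/m$ and enters a unit of level $i+1$ that is private to this position. When that unit returns, the process moves to the next position of the row.

The model is one unit of level $0$, and returning from it is the exit ``passed''. It is finite and acyclic.

(i) Call until an attempt has been made or a last position forces a return, and from then on always leave. The cost is at most $2$. An attempt is made with probability $(1-\frac1{2m})^m\ge\frac12$.

(ii) The inequality is linear in the law of the trajectory, so assume that the policy is deterministic. Draw the entry positions of all units in advance, and consider the run in which every attempt fails. Let $Z_i$ be the number of level-$i$ units entered in this run. We treat $Z_0=1,Z_1,\dots,Z_m$ as the generations of a branching process, as Harris~\cite{harris} did for the excursions of a random walk.

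A row entered at position $e$ makes exactly $j$ calls only if the policy leaves at position $e+j$. The map $e\mapsto e+j$ is injective, so in every row
\[
\P(\text{exactly $j$ calls})\le\P(\text{no call})\qquad\text{for all }j.
\]
Let $\mathcal E_i$ be generated by the entry positions at levels below $i$. It determines which level-$i$ units are entered, and their own entry positions are independent of it and of each other. Hence, on $\{1\le Z_i\le K\}$,
\[
\P(Z_{i+1}\le K\mid\mathcal E_i)\le(K+1)^K\,\P(Z_{i+1}=0\mid\mathcal E_i).
\]
Let $I$ count the indices $i<m$ with $1\le Z_i\le K$ and $Z_{i+1}\le K$. The events $\{Z_i\ge1,Z_{i+1}=0\}$ are disjoint, so $\E I\le(K+1)^K$.

Suppose that $Z_m\ge1$ and $Z_1+\dots+Z_m<m/\xi$. Then all $Z_i$ are positive and fewer than $m/4$ of them exceed $K$, so $I\ge m/2$. By Markov's inequality this has probability at most $\eps$. Therefore the event
\[
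E=\{Z_m\ge1,\ Z_1+\dots+Z_m\ge m/\xi\}
\]
has $\P(E)\ge\P(Z_m\ge1)-\eps\ge\P(\text{cleared})-\eps$.

The actual run is this run stopped at the $N$-th attempt, if there is one, where $N$ is an independent geometric variable with parameter $\xi$. We have $\P(N\ge1/(2\xi))\ge1/2$. On $E\cap\{N\ge1/(2\xi)\}$, a cleared run pays at least $N$ for its attempts, and a run that passes pays at least $1/\xi$ for its calls. So $\P(\text{cost}\ge1/(2\xi))\ge\P(E)/2$, which proves (ii).
\end{proof}

\subsection{Lemma~\ref{lem:chain}}

\begin{proof}
Set $m_0=1$, $m_{n+1}=m_n$ and $y_{n+1}=y_n$. Stage $j\le n$ is the trap of Lemma~\ref{lem:trap} with parameters $\xi_j$ and $\eps=1/(4n)$, with all costs multiplied by $2\xi_jy_j$. Being cleared ends the episode, and passing leads towards the next stage. Stage $n+1$ is a forced payment of $y_{n+1}$. Just before stage $j$, an independent coin ends the episode with probability $1-m_j/m_{j-1}$. We realize these coins by a single uniform variable $U$, so that the first $j$ of them all let the episode continue exactly when $U\le m_j$.

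Using the policy of Lemma~\ref{lem:trap}(i) in every trap gives (i).

For (ii), draw the outcomes of all stages under $\pi$ in advance. They are independent of each other and of $U$. Call stage $j$ \emph{heavy} if its cost is at least $y_j$, so that stage $n+1$ is always heavy. Let $N$ be the first stage that is heavy or cleared, and let $p_j=\P(N=j,\text{ stage $j$ is heavy})$. By independence and Lemma~\ref{lem:trap}(ii), for $j\le n$,
\[
\P(N=j,\text{ stage $j$ is not heavy})\le\P(N\ge j)\,\P(\text{stage $j$ is cleared})\le2p_j+\eps .
\]
Summing gives $1\le3\sum_jp_j+n\eps$, so $\sum_jp_j\ge1/4$. The events that define the $p_j$ are disjoint, and hence $S_{C^\pi}(x)\ge\sum_jp_jm_j\one\{y_j>x\}$. Merge the indices $n$ and $n+1$ and normalize $p$ to obtain $w$.
\end{proof}

\subsection{Theorem~\ref{thm:nec}}

\begin{proof}[Proof of (a)]
Let $K=\GM(\rho)$. By~\eqref{eq:mod}, choose $\omega>0$ such that $g(ue^{-\omega/2})\le g(u)/(8K)$ for all $u$. Let $X$ be finitely valued with $\rho_g(X)=\omega$. Cutting $X$ into sufficiently thin horizontal layers writes it, in law, as
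\[
X=\sum_{j=1}^n\xi_jy_j\one\{U\le m_j\},\qquad y_j=1/g(m_j),\quad\xi_j\in(0,1],\quad m_1\ge\dots\ge m_n>0.
\]
Here $\sum_j\xi_j=\rho_g(X)=\omega$. Apply Lemma~\ref{lem:chain} to these data. By (i), some policy has risk at most $4\rho(X)+1/(8K)$.

Each variable $y_j\one\{U\le m_j\}$ has risk $1$, so every mixture of them has risk at least $1$. By (ii) and P2, every Markov policy has risk at least $1/4$. Thus $1/4\le4K\rho(X)+1/8$. By homogeneity $\rho\ge\rho_g/(32K\omega)$, and $\rho\le\rho_g$ by P1.
\end{proof}

\begin{proof}[Proof of (b)]
Suppose that $\rho$ is power-like. By (a) and P3 we may assume that $\rho=\rho_g$ with $g$ concave. Fix $\delta\in(0,1)$ such that $g(\delta u)\le g(u)/2$ for all $u$. For a large integer $R$, choose a positive integer $\omega=O(\log R)$ such that $g(ue^{-\omega/2})\le g(u)/R$ for all $u$. Put $n=\omega2^R$.

For each $r=1,\dots,R$, partition $\{1,\dots,n\}$ into $2^{R-r}$ consecutive \emph{blocks of class $r$}, each of length $\omega2^r$. There are $N=2^R-1$ blocks in total, and each index lies in exactly one block of each class. Put $u_j=\delta^j/N$ and $x_j=1/g(u_j)$.

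The model first picks a block uniformly at random. For a block of class $r$, it then runs a separate chain from Lemma~\ref{lem:chain} over the indices $j$ of that block, with
\[
m_j=\delta^j,\qquad y_j=2^rx_j,\qquad\xi_j=2^{-r}.
\]
In every block the $\xi_j$ sum to $\omega$.

\emph{A policy with memory.} Use Lemma~\ref{lem:chain}(i) in each block. The payment at index $j$ is at most $4x_j$, and it is made with probability at most $Ru_j\le1$. Its risk is at most $4g(Ru_j)/g(u_j)\le4K_0R^{\theta_2}$. The final payment of a block of class $r$ has risk at most $2^r/R$, and these bounds sum to $2^R\le n$. By subadditivity the total risk is at most $(4K_0R^{\theta_2}+1)n$.

\emph{Markov policies.} Lemma~\ref{lem:chain}(ii) gives one probability vector per block, and with them a lower bound $S$ on $S_{C^\pi}$. The integral $\int g(S)$ is concave in these vectors. It is therefore smallest when each block selects a single index, and we consider that case.

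Let $k_j$ be the largest $2^r$ among the blocks that select $j$, or $0$ if there is none. Then $S(x)\ge u_j/4$ for $x<k_jx_j$. The intervals $(\delta u_j/4,u_j/4]$ are disjoint, so
\[
\int_0^\infty g(S(x))\,dx\ge\sum_jk_jx_j\big[g(u_j/4)-g(\delta u_j/4)\big]\ge\frac18\sum_jk_j .
\]
The blocks that select $j$ have distinct classes, so their values $2^r$ sum to at most $2k_j$. Over all blocks these values sum to $R2^R$. Hence every Markov policy has risk at least $R2^R/16=Rn/(16\omega)$.

The ratio of the two bounds is at least a constant times $R^{1-\theta_2}/\log R$, which tends to infinity. This contradicts $\GM(\rho)<\infty$.
\end{proof}

\subsection{Lemma~\ref{lem:mult}}

\begin{proof}
Assume that neither variable is almost surely zero. Rounding the positive values of $D$ to integer powers of $\gamma$ changes both sides by bounded factors, so assume that $D$ has this form. Put $r=\rho(DY)/(\rho(D)\rho(Y))$. Choose powers $b,b'$ of $\gamma$ such that $bD\le\gamma$, $b'\le\gamma$ and
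\[
\gamma\,b\sqrt r\,\rho(D)\le b'\le b\sqrt r\,\rho(D).
\]

The MDP has one decision state and starts with a fair coin. On heads, $D$ is drawn, and cost-free waiting states lead to the decision state at the time $t$ with $\gamma^t=bD$. If $D=0$ the episode ends instead. On tails, the decision state is reached at the time $t$ with $\gamma^t=b'$. There the agent either pays the sure cost $\sqrt r\,\rho(Y)$, or takes a lottery that pays $Y/\gamma$ one step later.

In units of $b\rho(D)\rho(Y)$, the conditional risks are
\[
\begin{array}{c|cc}
&\text{sure cost}&\text{lottery}\\\hline
\text{heads}&\sqrt r&r\\
\text{tails}&\text{in }[\gamma r,\,r]&\text{in }[\gamma\sqrt r,\,\sqrt r]
\end{array}
\]
A policy that remembers the coin has risk at most $2\min\{r,\sqrt r\}$, by subadditivity. A stationary policy plays one of the two actions with probability at least $1/2$. By P2 its risk is at least $\frac\gamma4\max\{r,\sqrt r\}$. Hence $\max\{\sqrt r,1/\sqrt r\}\le8\GS(\rho)/\gamma$.
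\end{proof}

\subsection{Theorem~\ref{thm:stat}}

\begin{proof}
The mean and the essential supremum each have an optimal deterministic stationary policy, by the ordinary and the minimax Bellman equation respectively. This proves sufficiency.

Conversely, let $\GS(\rho)<\infty$, and let $K$ bound the ratio in Lemma~\ref{lem:mult} and its inverse. Applied to indicators, the lemma shows that $H(x)=-\log g(e^{-x})$ satisfies
\[
|H(x+y)-H(x)-H(y)|\le\log K\qquad\text{for }x,y\ge0.
\]
By the telescoping argument of Hyers~\cite{hyers}, $\lim_k2^{-k}H(2^kx)$ exists, is additive, and is within $\log K$ of $H(x)$. It is also nondecreasing, so it equals $\theta x$ for some $\theta$. Thus $g(u)\asymp u^\theta$, and $\theta\in[0,1]$ because $u\le g(u)\le1$.

If $\theta=1$, then $\rho$ is equivalent to the mean by P1. If $\theta=0$, then $\rho(X)\ge xg(S_X(x))$ for every $x$ shows that $\rho$ is equivalent to the essential supremum.

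Suppose that $0<\theta<1$, and put $p=1/\theta$. Let $Y$ take $d\ge1$ positive values, and let $Y_n$ be the product of $n$ independent copies of $Y$. Then $Y_n$ takes at most $(n+1)^d$ positive values. Put $Q_n=\max_vv\,\P(Y_n=v)^\theta$. By monotonicity and subadditivity, both $\rho(Y_n)$ and $\|Y_n\|_p=\|Y\|_p^n$ lie between constant multiples of $Q_n$ and $(n+1)^dQ_n$. So $\rho(Y_n)^{1/n}\to\|Y\|_p$.

Lemma~\ref{lem:mult} also gives $K^{-n}\le\rho(Y_n)/\rho(Y)^n\le K^n$. Therefore $\rho\asymp\|\cdot\|_p$. The $L^p$ norm is power-like and mixture-quasiconcave, so Theorem~\ref{thm:nec} gives $\GS(\rho)\ge\GM(\rho)=\infty$. This is a contradiction.
\end{proof}

\subsection{Theorem~\ref{thm:sharp}}

By P1, a risk-neutral optimal stationary policy shows that $\GS(\rho)\le B$.

\begin{proof}[Proof of the lower bound]
Assume that $B>1$, and fix $B'<B$. Some $h\in\mathcal G$ and $u_0>0$ satisfy $h(u_0)\ge B'u_0$. Then $h(u)\ge B'\min\{u,u_0\}$ for all $u$, and so
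\begin{equation}\label{eq:rare}
\rho(X)\ge B'\,\E[X\one_E]\qquad\text{whenever }\P(E)\le u_0 .
\end{equation}
Fix $n$, and put $\eta=(\log B)/n$ and $w=1/(n(e^\eta-1))$. For a large integer $m$, put
\[
t_i=1+m(n-i+1),\qquad q=e^{-\eta}\gamma^{m-1},\qquad\nu=w\gamma^m.
\]

The decision states are rungs $0,\dots,n$ of a ladder. At rung $i$ the action \emph{pay} costs $\gamma^{-t_i}$ and ends the episode. For $i\ge1$ there is also a free action \emph{gamble}, which moves to rung $i-1$ with probability $q$ and otherwise ends the episode. Gambling down one rung before paying multiplies the expected discounted cost by $q\gamma^{1-m}=e^{-\eta}$.

With probability $\nu$ the agent arrives \emph{early}, at rung $n$ at time $1$. Paying at once in this case contributes $\nu\gamma^{-m}=w$ to the expected cost. Otherwise it arrives \emph{late}, at a uniformly random rung $i\ge1$ at time $t_i$, where paying has discounted cost $1$.

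Consider the policy that pays at once when late and gambles down to rung $0$ when early. By subadditivity and P1, its risk is at most $1+Bwe^{-\eta n}=1+w$.

Let $E$ be the event that the arrival is early or that some gamble moves down a rung. Under every policy $\P(E)\le\nu+q$, which is at most $u_0$ for large $m$. For a deterministic stationary policy, let $n-d$ be the highest rung at which it pays. The early arrival and the late arrivals above that rung give
\[
\E[C\one_E]\ge we^{-\eta d}+\frac{1-\nu}n\sum_{k=1}^de^{-\eta k}\ge(1-\nu)w .
\]
This bound is linear in the law of the trajectory, so it holds for randomized stationary policies too. By~\eqref{eq:rare}, $\GS(\rho)\ge B'(1-\nu)w/(1+w)$. Let $m\to\infty$, then $n\to\infty$, so that $w\to1/\log B$, and finally $B'\to B$.
\end{proof}

\begin{proof}[Proof of the upper bound for CVaR]
Let $B=1/\beta$ be large, and set
\[
L=\log B,\qquad\eps=L^{-2},\qquad p=1+L^{-1/2},\qquad q=\frac p{p-1},\qquad\bar\kappa=\eps^2B^{1/p}.
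\]
Let $V$ be the optimal expected cost, and fix $\sigma\in\Pi_{\mathrm H}$. If $\sigma$ has zero risk, so does a risk-neutral optimal policy. Otherwise rescale so that $\CVaR_\beta(C^\sigma)=1$. The formula $\CVaR_\beta(X)=\min_{x\ge0}\{x+\E(X-x)_+/\beta\}$ of~\cite{ru} gives
\[
\E C^\sigma\le1,\qquad\E(C^\sigma-1)_+\le\beta .
\]

For $\kappa\ge1$, consider the equation
\begin{equation}\label{eq:bell}
N_\kappa(s)=\min_{a,\ G\subseteq\mathcal S}\Big\{c(s,a)+\gamma\big\|N_\kappa(s')\one_{s'\notin G}\big\|_p+\gamma\kappa\,\E\big[V(s')\one_{s'\in G}\big]\Big\},
\end{equation}
where $s'$ is the successor of $(s,a)$. This is a nested recursion in the style of~\cite{rus}, with the option of charging some successors at $\kappa$ times their mean. The right side is a monotone $\gamma$-contraction on nonnegative vectors. Its fixed point is nondecreasing in $\kappa$, and testing the operator on $V$ and $\kappa V$ shows that $V\le N_\kappa\le\kappa V$.

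\emph{Step 1: $N_\kappa(s_0)\le\bar N:=(1+\eps)p+4\eps$ for $\kappa\le\bar\kappa$.}
Along $\sigma$, let
\[
Y_t=\sum_{k<t}\gamma^kc_k+\gamma^tV(s_t)\le\E[C^\sigma\mid\mathcal F_t],
\]
and let $\tau\ge1$ be the first time at which $Y_t>1+\eps$. Then
\[
\E[Y_\tau;\tau<\infty]\le\frac2\eps\,\E[Y_\tau-1;\tau<\infty]\le\frac{2\beta}\eps .
\]
At each time $t<\tau$, bound~\eqref{eq:bell} from above using the action $a_t$ and the set $G$ of successors that make $\tau=t+1$. By the equality case of H\"older's inequality, the $L^p$ norm equals $\E[d_{t+1}N_\kappa(s_{t+1})\mid\mathcal F_t,a_t]$ for some $d_{t+1}\ge0$ that vanishes on $G$ and has conditional $q$-th moment at most $1$. Put $D_t=d_1\cdots d_t$, with $D_0=1$ and $D_t=0$ for $t\ge\tau$. Then $D_t^q$ is a supermartingale, so
\[
\E\sup_tD_t\le1+\int_1^\infty x^{-q}\,dx=p.
\]

Let $\zeta$ be the first time at which $D_t>B^{1/q}$. If $\zeta<\infty$, then $\zeta<\tau$. Iterating the bound up to time $\tau\wedge\zeta$ gives
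\begin{align*}
N_\kappa(s_0)\le{}&\E\sum_{t<\tau\wedge\zeta}D_t\gamma^tc_t+\kappa\,\E\big[D_{\tau-1}\gamma^\tau V(s_\tau);\tau<\zeta\big]\\
&+\E\big[D_\zeta\gamma^\zeta N_\kappa(s_\zeta);\zeta<\infty\big].
\end{align*}
The cost terms with $t+1<\tau$ sum to at most $(1+\eps)\sup_tD_t$. The cost term with $t=\tau-1$, together with the second integrand, is at most $\kappa B^{1/q}Y_\tau$. In the last term we have $\gamma^\zeta N_\kappa(s_\zeta)\le\kappa Y_\zeta\le2\kappa$ and
\[
\E[D_\zeta;\zeta<\infty]\le B^{(1-q)/q}\,\E[D_\zeta^q;\zeta<\infty]\le B^{-1/p}.
\]
Altogether $N_\kappa(s_0)\le(1+\eps)p+\kappa B^{-1/p}(2/\eps+2)\le\bar N$.

\emph{Step 2: the policy.}
Each function $\kappa\mapsto N_\kappa(s)$ is monotone, so it has a derivative $\dot N_\kappa(s)\ge0$ almost everywhere. By Step 1, $\int_1^{\bar\kappa}\dot N_\kappa(s_0)\,d\kappa\le\bar N$. Hence there is $\kappa\in(1,\bar\kappa)$ at which all these derivatives exist and
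\begin{equation}\label{eq:der}
\kappa\dot N_\kappa(s_0)\le\bar N/\log\bar\kappa .
\end{equation}
Fix this $\kappa$ and drop it from the notation. Let $(\pi(s),G(s))$ attain the minimum in~\eqref{eq:bell}. From now on, trajectories follow the deterministic stationary policy $\pi$.

Let $\tau$ now be the first $t\ge1$ with $s_t\in G(s_{t-1})$. Split $C^\pi=C_1+C_2$, where $C_1=\sum_{t<\tau}\gamma^tc_t$. Minkowski's inequality and induction on the horizon give $\|C_1\|_p\le N(s_0)\le\bar N$. Also, since $N\le\kappa V$, we have $N(s)\ge c(s,\pi(s))+\gamma\E N(s')$. So the expected cost of $\pi$ from any state $s$ is at most $N(s)$.

\emph{Step 3: the mean of $C_2$.}
Freeze the minimizer at $s$ and vary $\kappa$. The expression in braces in~\eqref{eq:bell} dominates $N_\kappa(s)$ and touches it at the chosen $\kappa$, so the two derivatives agree there. With $Q=\|N(s')\one_{s'\notin G(s)}\|_p$, this reads
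\[
\dot N(s)=\gamma\,\E\big[(N(s')/Q)^{p-1}\dot N(s')\one_{s'\notin G(s)}\big]+\gamma\,\E\big[V(s')\one_{s'\in G(s)}\big].
\]
If $Q=0$ the first term is absent, because the successors concerned have $V=0$, and hence $N_\kappa=0$ for all $\kappa$. Multiply by $N(s)^{p-1}$ and use $\gamma Q\le N(s)$:
\[
N(s)^{p-1}\dot N(s)\ge\gamma^p\,\E\big[N(s')^{p-1}\dot N(s')\one_{s'\notin G(s)}\big]+\gamma N(s)^{p-1}\,\E\big[V(s')\one_{s'\in G(s)}\big].
\]
With $W_t=\gamma^tN(s_t)$, iteration gives
\begin{equation}\label{eq:env}
\bar N^{p-1}\dot N(s_0)\ge\E\big[W_{\tau-1}^{p-1}\gamma^\tau V(s_\tau);\tau<\infty\big].
\end{equation}

Let $\zeta$ now be the first time at which $W_t\le\eps$. The expected cost incurred from time $\zeta$ on is at most $\eps$, so $\E[C_2;\zeta<\tau]\le\eps$. If $\tau\le\zeta$ and $\tau<\infty$, then $W_{\tau-1}>\eps$ and $\E[C_2\mid\mathcal F_\tau]\le\kappa\gamma^\tau V(s_\tau)$. By~\eqref{eq:der} and~\eqref{eq:env},
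\[
\E C_2\le\eps+(\bar N/\eps)^{p-1}\,\bar N/\log\bar\kappa .
\]

Finally, subadditivity and H\"older's inequality give
\[
\CVaR_\beta(C^\pi)\le B^{1/p}\|C_1\|_p+B\,\E C_2 .
\]
As $B\to\infty$, we have $\bar N\to1$, $(\bar N/\eps)^{p-1}\to1$, $\log\bar\kappa\sim L$ and $B^{1/p}=Be^{-\sqrt L/p}=o(B/L)$. So the right side is at most $(1+o(1))B/L$, uniformly over MDPs and discount factors.
\end{proof}

\subsection{Proposition~\ref{prop}}

\begin{proof}
The CVaR row follows from Theorem~\ref{thm:sharp} and $\GM\le\GS$.

The CPW distortion lies between $2^{-1/\beta}u^\beta$ and $u^\beta$, so CPW is equivalent to the concave distortion measure with $g(u)=u^\beta$. MSD is equivalent to the $L^2$ norm, because $X\ge0$ gives
\[
\|X\|_2\le\E X+\|(X-\E X)_+\|_2\le2\|X\|_2.
\]
Both of these equivalent measures are power-like and mixture-quasiconcave, and have $B=\infty$. By Theorem~\ref{thm:nec}, both prices are infinite.

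The Wang distortion $g$ is concave. Put $r(u)=g(u)/u$ and $u=\Phi(-z)$. As $z\to\infty$, the Mills ratio gives $r(u)\sim e^{\beta z-\beta^2/2}$ and $z=\sqrt{2\log(1/u)}+o(1)$. Hence
\begin{equation}\label{eq:wang}
r(u)\asymp\exp\big(\beta\sqrt{2\log(1/u)}\big)\qquad\text{on }(0,1].
\end{equation}
So $B=\infty$ and $g(0+)=0$, and Theorem~\ref{thm:stat} gives $\GS=\infty$.

By~\eqref{eq:wang} and subadditivity of the square root, \eqref{eq:mod} holds with $\theta_1=1/2$. Put $u'=u/(1+\log(1/u))^2$. The difference $\sqrt{\log(1/u')}-\sqrt{\log(1/u)}$ is bounded, so $r(u')\le Kr(u)$ for some constant $K$.

Let $\varphi$ be given by~\eqref{eq:phi}. For $x\ge0$ take $u=1/\varphi(x)$, so that $r(u)=\varphi'(x)$. Every $v\in[0,1]$ satisfies $g(v)\le r(u')(v+u')$. Therefore
\[
\rho_g(X)\le K\int_0^\infty\varphi'(x)\Big(S_X(x)+\frac1{\varphi(x)(1+\log\varphi(x))^2}\Big)dx=K\,\E\varphi(X).
\]
With $f=\varphi-1$, this gives $\rho_g\le2K\|\cdot\|_f$.

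For the reverse inequality, recall that $\psi(y)=yg(1/y)$ is nondecreasing and $\psi(2y)\le2\psi(y)$. Hence
\[
f^{-1}(1/u)=\int_1^{1+1/u}\frac{dy}{\psi(y)}\ge\frac{1/u}{\psi(2/u)}\ge\frac1{2g(u)} .
\]
So $\|\one_E\|_f\le2g(\P(E))$, and summing over horizontal layers gives $\|\cdot\|_f\le2\rho_g$. The Wang measure is therefore equivalent to a utility-based measure, and Theorem~\ref{thm:suff} gives $\GM<\infty$.
\end{proof}

\end{document}
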